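# The point-to-point connection problem – lower bounds for linear and dynamic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The point-to-point connection problem asks for a cheapest set of arcs joining $p$ prescribed source–destination pairs in a directed network with $n$ nodes and $m$ arcs. For two pairs, Natu and Fang reduced it to a shortest path problem of size $O(mn)$. We show that this size is optimal among linear programs whose constraints do not depend on the costs, and hence among $(\min,+)$ dynamic programs. Every fixed approximation ratio below 2 requires $\Omega(mn)$ inequalities in the worst case when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The same bound holds up to a polylogarithmic factor for all $n\le m\le n^2$. Ratio 2 requires only $2m$ inequalities. In the same model, three pairs require size $\Omega(n^4)$ for every fixed ratio below $7/6$, and for every constant ratio the exponent must grow linearly with $p$. No complexity assumption is used.

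*Keywords:* Point-to-point connection problem; Directed Steiner network; Extended formulations; Dynamic programming; Lower bounds

## 1. Introduction

Consider a directed network $G=(V,E)$ with $n$ nodes, $m$ arcs and pairs $(s_1,t_1),\dots,(s_p,t_p)$, where each $t_i$ is reachable from $s_i$. A set $F\subseteq E$ is *feasible* if it contains a path from $s_i$ to $t_i$ for every $i$. Given arc costs $c\ge0$, the point-to-point connection problem asks for the least cost $\mathrm{OPT}(c)$ of a feasible set. It is also known as the directed Steiner network problem.

Li et al. [11] solved the case $p=2$ in $O(n^5)$ time. Natu and Fang [15] used the ladder shape of an optimal solution to reduce this to $O(mn+n^2\log n)$. They also proposed an $O(n^{11})$ recurrence for $p=3$ and conjectured an $O(n^{3p+2})$ extension. Feldman and Ruhl [6] gave an $n^{O(p)}$ algorithm, and Feldmann and Marx [7] gave another based on treewidth. Ball et al. [1] studied linear formulations for two pairs with a common source.

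Known lower bounds on the running time are conditional and concern a growing number of pairs. Chitnis et al. [4] excluded time $n^{o(p)}$ assuming the Exponential Time Hypothesis. Under stronger assumptions, fixed-parameter algorithms cannot achieve ratio $o(\sqrt p)$ [13], or ratio $2-\varepsilon$ for the strongly connected variant [5]. These results say nothing about two or three pairs.

We ask how far the size of such programs can be reduced. A *formulation* for a given network and pairs is a linear program
$$\mathrm{val}(c)=\min\{c\cdot\pi(z): Az\ge b,\ A'z=b'\},$$
where $\pi$ is affine, and neither $\pi$ nor the constraints depend on $c$. Its *size* is the number of inequalities. It has *ratio* $\rho\ge1$ if
$$\mathrm{OPT}(c)/\rho\le \mathrm{val}(c)\le \mathrm{OPT}(c)\qquad\text{for all }c\ge0.$$
By continuity, it is equivalent to require this only for positive costs. A program that overestimates the optimum by a factor of at most $\rho$ is covered after scaling.

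Our main result is a sharp threshold for two pairs. Ratio 2 is attained with size $2m$, and the construction of [15] attains ratio 1 with size $O(mn)$. We prove that every fixed ratio below 2 already requires size $\Omega(mn)$ in the worst case if $m\ge n^{1+\varepsilon}$. For sparser networks we lose a polylogarithmic factor. To our knowledge, no bound superlinear in $m$ was known for two pairs, even for exact formulations.

The proof uses the factorization method of Yannakakis [19], in the approximate form of Braun et al. [2]. It also uses the idea, due to Chan et al. [3] and developed in [9] and [10, Section 7], of approximating each factor by a function of few variables. Pelleriti and Pokutta [18] recently obtained a nearly tight polynomial bound for another tractable problem, the spanning tree problem on complete graphs.

The constructions in [3, 9, 10] choose the variables read by a solution freely, which here would force a dense network. We instead use a sliding-window network, similar to the one in the clique-to-cycle reduction of Lincoln et al. [12]. We then prove a factorization bound that tolerates the resulting dependence without any loss in the exponent.

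Section 2 treats $p=2$. Section 3 gives the $\Omega(n^4)$ bound for $p=3$ and ratios below $7/6$. Section 4 gives a trade-off between size and ratio for large $p$, and Section 5 contains remarks. Throughout, $\log$ has base 2.

## 2. The connection problem with $p=2$

### 2.1. Formulations and factorizations

We begin with two standard facts, valid for every $p$.

A $(\min,+)$ *dynamic program* has finitely many states and finitely many rules, all independent of $c$. A rule has the form
$$\mathscr F(X)\le \lambda(c)+\mathscr F(Y_1)+\dots+\mathscr F(Y_j),\qquad j\ge0,$$
where $\lambda$ is a linear form with nonnegative coefficients. The value $\mathscr F(X)$ is the least bound obtainable by a finite derivation, and the output is the value of one designated state. The following is essentially due to Martin et al. [14].

**Lemma 1.** *The output of a $(\min,+)$ dynamic program with $r$ rules, if finite, is the value of a formulation of size at most $r$.*

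**Proof.** Discard the states that have no derivation, and the rules that mention them. The true values satisfy the remaining rules. By induction on derivations, every real vector satisfying these rules is at most the vector of true values. The output is therefore the maximum of one coordinate subject to the rules. The dual program minimizes $\sum_i z_i\lambda_i(c)$, with one variable $z_i\ge0$ per rule, subject to equations independent of $c$. □

The algorithm of [15, Section 2.2] has one state for each node $\langle v_1,v_2\rangle$ of its auxiliary network and one for each distance in $G$. It has $O(mn)$ rules when $m\ge n$, so it gives an exact formulation of size $O(mn)$. On the other hand, minimizing half the total cost of two independent unit flows gives a formulation of size $2m$ and ratio 2.

**Lemma 2** ([2, 19]). *Suppose there is a formulation of size $r$ and ratio $\rho$, and let $\Theta\ge0$. Then there are nonnegative functions $a_j,b_j$ such that*
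$$c(F)-\Theta/\rho=\sum_{j=1}^{r+m+1}a_j(c)\,b_j(F)$$
*for every feasible $F$ and every $c\ge0$ with $\mathrm{OPT}(c)\ge\Theta$.*

**Proof.** The incidence vector of $F$ can be written as $\pi(z_F)+u_F$, where $z_F$ satisfies the constraints and $u_F\ge0$. Otherwise a separating hyperplane would give $c\ge0$ with $\mathrm{val}(c)>c(F)\ge\mathrm{OPT}(c)$. If $y_c\ge0$ is the vector of optimal dual multipliers of $Az\ge b$, then
$$c(F)-\Theta/\rho=y_c\cdot(Az_F-b)+c\cdot u_F+(\mathrm{val}(c)-\Theta/\rho).\qquad\square$$

### 2.2. The structure of a twisted ladder

Fix $L\ge2$. The *ladder* $\Lambda$ has node set $W=\{i^-,i^+:1\le i\le L\}$. Its arcs are

- the *rungs* $i^-\to i^+$, for $1\le i\le L$;
- the arcs $i^+\to(i+1)^-$ and $(i+1)^+\to i^-$, for $1\le i<L$.

Its underlying graph is simple and bipartite, with maximum degree at most 3. The paths from $1^-$ to $L^+$ and from $L^-$ to $1^+$ share all $L$ rungs, in opposite orders, as in [15].

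Given permutations $\sigma_e$ of $\mathbb Z_q$, one for each arc, the *twisted ladder* $H$ has node set $W\times\mathbb Z_q$. It has an arc $(u,y)\to(v,\sigma_e(y))$ for every arc $e=u\to v$ of $\Lambda$ and every $y$. Arcs lying over rungs are again called rungs. A suitable twist destroys almost all the benefit of sharing.

**Lemma 3.** *There are $q\ge2$ and permutations $\sigma_e$ with the following property. A walk in $H$ from $\{1^-\}\times\mathbb Z_q$ to $\{L^+\}\times\mathbb Z_q$ and a walk from $\{L^-\}\times\mathbb Z_q$ to $\{1^+\}\times\mathbb Z_q$ together contain at least $2L-1$ distinct rungs.*

**Proof.** Free groups are residually finite. Hence some finite group has elements $\sigma_e$ such that no nonempty reduced word of length at most $4L$ in them equals the identity. Let them act by left multiplication, and number the group elements by $\mathbb Z_q$. Then the underlying graph of $H$ has no cycle of length at most $4L$.

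We may assume the walks are paths $P_1,P_2$. Suppose they contain at most $2L-2$ rungs. Each of their nodes lies on one of these rungs, so their union has fewer than $4L$ nodes and is a forest.

The indices of consecutive rungs on a path differ by one. If no rung is shared, there are therefore at least $2L$ rungs. Otherwise, since the union is a forest, the paths intersect in a single subpath, which both traverse in the same direction. Let $i$ and $j$ be the indices of its first and last rungs. Outside this subpath, $P_1$ has at least $(i-1)+(L-j)$ rungs and $P_2$ has at least $(L-i)+(j-1)$. Together with a shared rung, this gives $2L-1$. Both cases are contradictions. □

### 2.3. A bound on nonnegative factorizations

Fix a finite set $W$, integers $q\ge2$ and $\ell\ge h\ge1$, and a number $M>0$. Fix also functions $f,\varphi:\mathbb Z_q^W\to\mathbb R$ such that, under the uniform distribution,
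$$\mathbb E[\varphi f]<0,\qquad \mathbb E[\varphi g]\ge0\ \text{ for every $g\ge0$ depending on fewer than $h$ coordinates.}\tag{1}$$
Constants in this subsection depend only on these data.

Let $X$ be a finite set partitioned into *classes* $X_u$, $u\in W$. Let $\omega$ be a random $k$-element subset of $X$, where $k\ge1$. A labelling $x\in\mathbb Z_q^X$ *shows* $y\in\mathbb Z_q^W$ on $\omega$ if $x_v=y_u$ for all $u\in W$ and $v\in\omega\cap X_u$.

**Lemma 4.** *There is a constant $C$ for which the following holds. Let $0<\delta\le1$ and $\Delta\ge C(k+\ln(1/\delta))^{2h}$. Suppose that*
$$\Pr[U\subseteq\omega]\le\delta\,\Delta^{-\max(0,|U|-\ell)}\tag{2}$$
*for every $U\subseteq X$ meeting at least $h$ classes. Suppose also that a sum $\sum_{j=1}^R a_j(x)b_j(\omega)$ with nonnegative factors is always at most $Mk$, and equals $f(y)$ whenever $x$ shows $y$ on $\omega$. Then*
$$R=\Omega\big(\delta^{-1}k^{-2h(\ell+1)-1}\big).$$

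For $\xi\in\mathbb Z_q^X$, let $\chi_\xi$ be the corresponding character and let $|\xi|$ be the size of the support of $\xi$. We use the following consequence of the General Hypercontractivity Theorem [16, Chapter 10]. For every real function $\psi=\sum_\xi\hat\psi(\xi)\chi_\xi$ and every $\tau>2$,
$$\sum_\xi(q\tau)^{-|\xi|}|\hat\psi(\xi)|^2\le\|\psi\|_{\tau/(\tau-1)}^2.\tag{3}$$

**Proof of Lemma 4.**

(Part 1) We first show that, for every $\omega$, some factors must depend appreciably on at least $h$ classes.

Discard the terms with $a_j\equiv0$ and scale so that $\max a_j=1$. Then $b_j\le Mk$. For uniform $x$, put
$$\alpha_j=\mathbb E\,a_j,\qquad \beta_j=\min(1,q^k\alpha_j),\qquad g_{j,\omega}(y)=\mathbb E[a_j(x)\mid x\text{ shows }y\text{ on }\omega].$$
For every $\omega$ we have
$$0\le g_{j,\omega}\le\beta_j,\qquad f=\sum_jb_j(\omega)g_{j,\omega},\qquad \sum_j\alpha_jb_j(\omega)\le Mk.$$

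Let $\gamma=-\mathbb E[\varphi f]$ and $\eta=\gamma/(2Mk\,\mathbb E|\varphi|)$. Call $j$ *good for* $\omega$ if $g_{j,\omega}$ is everywhere within $\eta\alpha_j$ of a nonnegative function of fewer than $h$ coordinates. Otherwise call $j$ *bad*. Consider the identity
$$-\gamma=\sum_j b_j(\omega)\,\mathbb E[\varphi g_{j,\omega}].$$
By (1), the good terms contribute at least $-\eta Mk\,\mathbb E|\varphi|=-\gamma/2$. A bad term contributes at least $-\beta_jMk\,\mathbb E|\varphi|$. Thus the $\beta_j$ of the bad terms sum to at least $\eta$. Averaging over $\omega$ gives
$$\sum_j\beta_j\Pr[j\text{ is bad}]\ge\eta=\Omega(1/k).\tag{4}$$

(Part 2) It remains to show that each term of (4) is $O(\delta k^{2h(\ell+1)})$. Fix $j$ and omit it from the notation. We may assume $\beta>\delta$. Put
$$\tau=3+\ln(1/\alpha),\qquad \lambda=q^2k\tau.$$
Then $\tau\le3+k\ln q+\ln(1/\delta)$, so $\lambda^h\le\Delta$ if $C$ is large enough.

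Let $\psi=a/\alpha$ and $\nu(\xi)=(q\tau)^{-|\xi|}|\hat\psi(\xi)|^2$. Since $0\le a\le1$, inequality (3) gives
$$\sum_\xi\nu(\xi)\le\alpha^{-2/\tau}<9.\tag{5}$$

Let $\Xi_u(\omega)$ be the set of those $\xi$ whose support lies in $\omega$ and meets $X_u$. Define
$$T_u=\sum_{\xi\in\Xi_u(\omega)}|\hat\psi(\xi)|,\qquad Z_u=\sum_{\xi\in\Xi_u(\omega)}(qk)^{|\xi|}|\hat\psi(\xi)|^2=\sum_{\xi\in\Xi_u(\omega)}\lambda^{|\xi|}\nu(\xi).$$
The sum of $(qk)^{-|\xi|}$ over all $\xi$ supported in $\omega$ is $(1+(q-1)/(qk))^k<3$. By the Cauchy–Schwarz inequality, $T_u^2\le3Z_u$.

Call $u$ *active* if $T_u>\eta/(2|W|)$. Conditioning on the labels in $\omega$ retains exactly the characters supported in $\omega$. Therefore, setting all inactive coordinates of $y$ to zero changes $g_\omega(y)$ by at most
$$2\alpha\sum_{u\text{ inactive}}T_u\le\eta\alpha.$$
So a bad term has at least $h$ active coordinates, each satisfying $Z_u>\eta^2/(12|W|^2)$.

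Fix distinct $u_1,\dots,u_h$. In the next sum, the support of $\xi_i$ is required to meet $X_{u_i}$, and $U$ denotes the union of the $h$ supports. Since $\sum_i|\xi_i|\le h|U|$,
$$\mathbb E_\omega\prod_{i=1}^hZ_{u_i}\le\sum_{\xi_1,\dots,\xi_h}\lambda^{h|U|}\Pr[U\subseteq\omega]\prod_{i=1}^h\nu(\xi_i)\le9^h\delta\lambda^{h\ell}.$$
The last step uses (2), (5) and $\lambda^h\le\Delta$. Markov's inequality and a union bound over $u_1,\dots,u_h$ now give
$$\Pr[j\text{ is bad}]=O(\eta^{-2h}\delta\lambda^{h\ell})=O(\delta k^{2h+h\ell}\tau^{h\ell}).$$

Finally, $\beta\tau^{h\ell}=O(k^{h\ell})$. This is clear if $\tau\le2k\ln q+6$, and otherwise it follows from $\beta\le q^k\exp(3-\tau)\le\exp(-\tau/2)$. □

### 2.4. A hard network of any density

We now build a network containing many subdivided copies of the ladder $\Lambda$. Fix integers $1\le d\le\kappa$ and let $K=\lceil\kappa/d\rceil$.

Give each node $u$ of $\Lambda$ a sequence $B_u$ of $\kappa$ *slots*. Give each arc $e$ a sequence $B_e$ of $(4K+1)d-\kappa\ge3\kappa$ slots. All these sequences are disjoint. The *string* of $e=u\to v$ is the concatenation $B_uB_eB_v$. For $0\le i\le4K+1$, its $i$th *window* consists of the slots in positions $id+1,\dots,id+\kappa$. The first window is $B_u$ and the last is $B_v$.

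Joining consecutive windows of each string gives a subdivision $\Lambda'$ of $\Lambda$, whose nodes are the
$$k=2L+4K(3L-2)$$
windows. In the string of $e=u\to v$, assign windows $0,\dots,2K$ to $u$ and the others to $v$. The step from window $2K$ to window $2K+1$ is the *gate* of $e$.

Define the network $G$ as follows.

- There is one node for each window and each assignment of bits to its slots. These nodes form the set $X$. The class $X_u$ consists of the nodes whose windows are assigned to $u$.
- A node has an arc to a node of the next window of a string if their assignments agree on the common slots.
- There are four further nodes $s_1,t_1,s_2,t_2$. The sources $s_1$ and $s_2$ have arcs to all nodes of $B_{1^-}$ and $B_{L^-}$, respectively. All nodes of $B_{L^+}$ and $B_{1^+}$ have arcs to $t_1$ and $t_2$, respectively.

This network has at most $15LK2^\kappa$ nodes and at most $15LK2^{\kappa+d}$ arcs.

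Assign independent uniform bits to all slots. This selects a set $\omega$ containing one node from each window. The set $F_\omega$ of arcs induced by $\omega$ and the four terminals is feasible.

**Lemma 5.** *The set $\omega$ satisfies (2) with $h=3$, $\ell=8$, $\delta=2^{-2\kappa-d}$ and $\Delta=2^{d/6}$.*

**Proof.** Call the first $d$ slots and the last $d$ slots of a window its two *ends*. Distances below are undirected distances in $\Lambda'$. We need three observations.

(i) *Intersecting windows are at distance at most $2K$.* If a common slot lies in some $B_e$, they are fewer than $K$ steps apart in the string of $e$. If it lies in some $B_u$, both are within $K$ steps of $B_u$.

(ii) *If $I\ne J$ are windows, some end of $J$ is disjoint from $I$.* This is clear if they are disjoint or are windows of a common string. Otherwise they meet in some $B_u$. Then $J\ne B_u$, and $J$ is a window of the string of an arc $e$ incident with $u$. One end of $J$ lies in $B_e$, which $I$ avoids.

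(iii) *Each slot lies in at most six ends.* It belongs to at most three strings. Within one string, the first ends are pairwise disjoint, and so are the last ends.

Let $U$ meet at least three classes. We may assume its nodes have distinct windows, since otherwise $\Pr[U\subseteq\omega]=0$. As $\Lambda$ is bipartite, two of these windows, $I$ and $I'$, are assigned to distinct nonadjacent nodes of $\Lambda$. Every path between them crosses two gates, so their distance exceeds $4K$. By (i), they are disjoint and no window meets both.

By (ii), each of the other $|U|-2$ windows has an end disjoint from $I\cup I'$. By (iii), the windows of $U$ therefore cover at least
$$2\kappa+d\max\{1,(|U|-2)/6\}=2\kappa+d+\tfrac d6\max\{0,|U|-8\}$$
slots. The event $U\subseteq\omega$ prescribes the bit in each of them. □

**Theorem 6.** *Fix $1\le\rho<2$. For all sufficiently large $n$ and all $n\le m\le n^2$, there is a network with two pairs, at most $n$ nodes and at most $m$ arcs on which every formulation of ratio $\rho$ has size*
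$$\Omega\big(mn/(\log n)^{98}\big).$$
*If $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, the bound improves to $\Omega(mn)$.*

**Proof.** Choose $L\ge2$ with $\rho<2-1/L$. Take $q$ and $\sigma_e$ from Lemma 3, and let $\Theta=2L-1$. We use the network $G$ above, with $\kappa$ and $d$ chosen in Part 3.

(Part 1) We define a cost vector $c_x$ for each labelling $x\in\mathbb Z_q^X$. An arc $v\to v'$ across the gate of $e$ is *legal* if $x_{v'}=\sigma_e(x_v)$. Any other arc within $X$ is legal if $x_{v'}=x_v$. Arcs at the terminals are always legal. An arc has base cost 1 if it crosses the gate of a rung, and base cost 0 otherwise. An illegal arc costs an additional $2L$.

We claim that $\mathrm{OPT}(c_x)\ge\Theta$. A cheaper feasible set would use only legal arcs. Map each $v\in X_u$ to the node $(u,x_v)$ of $H$. Legal gate arcs become arcs of $H$, and the other legal arcs within $X$ are contracted. The two connecting paths thus become walks as in Lemma 3 with fewer than $2L-1$ distinct rungs, which is impossible.

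(Part 2) Suppose $G$ has a formulation of size $r$ and ratio $\rho$. By Lemma 2, the function
$$(x,\omega)\mapsto c_x(F_\omega)-\Theta/\rho$$
has a nonnegative factorization with $r+|E|+1$ terms. It is at most $(4L+2)k$. When $x$ shows $y$ on $\omega$, it equals
$$f(y)=L-\Theta/\rho+2L\sum_{e=u\to v}\mathbf 1[y_v\ne\sigma_e(y_u)],$$
where the sum is over the arcs of $\Lambda$. Define
$$\varphi(y)=1+\sum_{e=u\to v}\big(q\,\mathbf 1[y_v=\sigma_e(y_u)]-1\big).$$

Condition on any two coordinates. The summand for $e$ has conditional mean zero unless these coordinates are the two endpoints of $e$. Since the underlying graph of $\Lambda$ is simple, the conditional mean of $\varphi$ is $q\,\mathbf 1[y_v=\sigma_e(y_u)]$ for the endpoints of an arc $e=u\to v$, and is 1 for a nonadjacent pair. In both cases it is nonnegative. It also follows that $\mathbb E[\varphi f]=L-\Theta/\rho<0$. Hence (1) holds with $h=3$.

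Lemmas 4 and 5 give
$$r+|E|+1=\Omega\big(2^{2\kappa+d}/K^{55}\big),\tag{6}$$
provided that $2^{d/6}$ exceeds a sufficiently large constant times $(k+\kappa)^6$.

(Part 3) Suppose first that $m/n\ge(\log n)^{40}$. Put
$$\theta=\frac{\log n}{\log(m/n)},\qquad \kappa=\Big\lfloor\log\frac n{45L\theta}\Big\rfloor,\qquad d=\min\{\kappa,\lfloor\log(m/n)\rfloor\}.$$
Then $1\le\theta\le\log n$ and $K\le3\theta$, so $G$ has at most $n$ nodes and at most $m$ arcs. Also $k+\kappa=O(\log n)$ and $2^d=\Omega((\log n)^{40})$, so (6) applies for large $n$. Since $2^\kappa=\Omega(n/\theta)$ and $2^d=\Omega(m/(n\theta))$, we obtain
$$r+m+1=\Omega(mn/\theta^{58}).$$
The term $m+1$ is negligible, so $r=\Omega(mn/\theta^{58})$. If $m\ge n^{1+\varepsilon}$, then $\theta\le1/\varepsilon$ and $r=\Omega(mn)$.

If $m/n<(\log n)^{40}$, apply the first case with $\lfloor n/(\log n)^{40}\rfloor$ in place of $n$. This gives $r=\Omega(mn/(\log n)^{98})$. □

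## 3. The connection problem with $p=3$

The twisted ladder works because its small subgraphs are forests. For more pairs, we replace forests by graphs of bounded treewidth. The treewidth of a digraph means that of its underlying graph.

Now let $\Lambda$ be any fixed loopless network with node set $W$, pairs $s_i\ne t_i$, and arc costs $c^0\ge0$ of total $c^0(\Lambda)$. An *unfolding* of $\Lambda$ is a finite digraph $T$ with a homomorphism to $\Lambda$ such that, for each $i$, some preimage of $s_i$ reaches some preimage of $t_i$. Each arc of $T$ is charged the cost of its image. For $w\ge1$, let $\mathrm{OPT}_w$ be the least cost of an unfolding of treewidth at most $w$.

We use the following theorem of Herwig and Lascar [8, Theorem 3.2]. Let $\mathcal T$ be a finite family of finite structures in a finite relational language. Call a structure *$\mathcal T$-free* if no member of $\mathcal T$ maps homomorphically into it. If some partial isomorphisms of a finite structure $A$ extend to automorphisms of a possibly infinite $\mathcal T$-free structure containing $A$, then they extend to automorphisms of a finite $\mathcal T$-free structure containing $A$.

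The next lemma is in the spirit of Otto's locally acyclic covers [17].

**Lemma 7.** *Let $1\le w<|W|$ and $N_0\ge2$. There is a finite digraph $H$, with a homomorphism to $\Lambda$, having the following properties.*

(i) *On every subgraph with at most $N_0$ nodes, this homomorphism factors through a digraph of treewidth at most $w$.*

(ii) *For each $(w+1)$-set $S\subseteq W$, there is a distribution $\mu_S$ on homomorphisms $\Lambda[S]\to H$ that send each node to one of its preimages. Any two distributions $\mu_S,\mu_{S'}$ have the same marginal on $S\cap S'$.*

**Proof.** Let $A$ be the disjoint union of copies $A_S$ of the induced subgraphs $\Lambda[S]$, for $|S|=w+1$. Colour each node by its original in $W$, and regard the colours as unary relations. For each unordered pair $S\ne S'$, fix an order and consider the partial isomorphism $(S,u)\mapsto(S',u)$, $u\in S\cap S'$.

Take the free group with one generator $g_{SS'}$ for each such pair. For each group element $g$ and each $S$, take a copy $(g,S)$ of $A_S$. Glue $(gg_{SS'},S)$ to $(g,S')$ along the nodes coloured by $S\cap S'$, and call the result $A^*$.

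Consider the graph whose nodes are the copies and whose edges are the gluings. A nonbacktracking walk in it spells a reduced word. Hence this graph is a forest, and the copies $(1,S)$ lie in different components. It follows that $A^*$ has treewidth at most $w$ and contains $A$ as the induced substructure formed by the copies $(1,S)$. Left multiplication by $g_{SS'}$ is an automorphism of $A^*$ extending the corresponding partial isomorphism.

Let $\mathcal T$ consist of the structures on at most $N_0$ elements, up to isomorphism, that have no homomorphism to $A^*$. Then $A^*$ is $\mathcal T$-free. The Herwig–Lascar theorem gives a finite $\mathcal T$-free $H\supseteq A$ in which all our partial isomorphisms extend to automorphisms. Delete any uncoloured nodes.

Every substructure of $H$ on at most $N_0$ nodes maps to $A^*$. In particular, the colours define a homomorphism $H\to\Lambda$, and (i) holds. For (ii), let $\mu_S$ be the image of $A_S$ under a uniformly random automorphism of $H$. The marginals agree because an automorphism carries the copy of $S\cap S'$ in $A_S$ to its copy in $A_{S'}$. □

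**Lemma 8.** *Let $w\ge1$ and $\rho\ge1$, and suppose $\mathrm{OPT}_w>\rho\,c^0(\Lambda)$. Then for all large $n$ there is a network with at most $n$ nodes and the same number of pairs on which every formulation of ratio $\rho$ has size $\Omega(n^{w+2})$. This network is acyclic if $\Lambda$ is.*

**Proof.** Increase the costs slightly, so that they are positive and the hypothesis still holds. Let $\Theta=\mathrm{OPT}_w$. Choose $N_0\ge2$ such that any collection of copies of arcs with total cost below $\Theta$ has at most $N_0$ endpoints. The hypothesis implies that $\Lambda$ has treewidth greater than $w$, so Lemma 7 applies. In the resulting digraph $H$, number the preimages of each node by distinct elements of $\mathbb Z_q$, for a suitable $q\ge2$.

Replace each $u\in W$ by a class $X_u$ of $N$ nodes, and each arc $u\to u'$ by all arcs from $X_u$ to $X_{u'}$. For each pair, add a new source with arcs to all of $X_{s_i}$ and a new destination with arcs from all of $X_{t_i}$. These terminal arcs have cost zero.

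Given a labelling $x$, an arc $v\to v'$ over $e=u\to u'$ has cost $c^0_e$ if $(u,x_v)\to(u',x_{v'})$ is an arc of $H$. Otherwise it has cost $c^0_e+\Theta$. The nonterminal arcs of a feasible set of cost below $\Theta$ would map to a subgraph of $H$ on at most $N_0$ nodes. By Lemma 7(i), they would then map to an unfolding of treewidth at most $w$ and cost below $\Theta$. Thus $\mathrm{OPT}(c_x)\ge\Theta$.

Choose $\omega$ by taking an independent uniform node from each class. Let $F_\omega$ be the set of arcs induced by $\omega$ and the terminals. If $x$ shows $y$ on $\omega$, then $c_x(F_\omega)-\Theta/\rho$ equals
$$f(y)=c^0(\Lambda)-\Theta/\rho+\Theta\sum_{u\to u'}\mathbf 1[(u,y_u)\to(u',y_{u'})\text{ is not an arc of }H].$$
Define
$$\varphi=\sum_{|\xi|\le w+1}\overline{\mathbb E_{\mu_S}[\chi_\xi]}\;\chi_\xi,$$
where $S$ is any $(w+1)$-set containing the support of $\xi$. By Lemma 7(ii), this is a well-defined real function, and $\mathbb E[\varphi g]=\mathbb E_{\mu_S}[g]$ whenever $g$ depends only on $S$. In particular, $\mathbb E[\varphi f]=c^0(\Lambda)-\Theta/\rho<0$. So (1) holds with $h=w+2$.

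Since $\Pr[U\subseteq\omega]\le N^{-|U|}$, we can apply Lemmas 2 and 4 with $\ell=h$, $k=|W|$, $\delta=N^{-h}$ and $\Delta=N$. The size $r$ of a formulation then satisfies $r+O(N^2)=\Omega(N^{w+2})$. Taking $N=\lfloor(n-2p)/|W|\rfloor$ completes the proof. □

**Theorem 9.** *Fix $1\le\rho<7/6$. For all large $n$, there is a network with three pairs and at most $n$ nodes on which every formulation of ratio $\rho$ has size $\Omega(n^4)$.*

**Proof.** Take six arcs $i^-\to i^+$, $1\le i\le6$, of unit cost. Add an arc $i^+\to j^-$ of cost zero whenever $j$ immediately follows $i$ in one of the routes
$$(1,4,5,6,2),\qquad(2,5,6,3),\qquad(3,4,5,1).$$
The pairs are $(1^-,2^+)$, $(2^-,3^+)$ and $(3^-,1^+)$. This network $\Lambda$ has total cost 6. It is a subdivision of $K_4$ with branch nodes $4^-,5^-,5^+,6^+$.

For each pair, the listed route is the only connecting walk that repeats no unit arc. Every unfolding therefore contains a copy of each unit arc, and an unfolding of cost below 7 contains exactly one copy of each. Its connecting paths must then follow the listed routes, so it contains a copy of $\Lambda$ and has treewidth at least 3. Thus $\mathrm{OPT}_2\ge7$, and Lemma 8 applies. □

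## 4. A trade-off for $p>3$

The running time conjectured in [15] has an exponent linear in $p$. We show that formulations need such an exponent for every constant ratio.

**Theorem 10.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Fix integers $w\ge1$ and $p\ge2w$, and a ratio $\rho$ with*
$$1\le\rho<\varepsilon_0\frac{\sqrt{p/w}}{\log(p/w)}.$$
*For all large $n$, there is an acyclic network with $p$ pairs and at most $n$ nodes on which every formulation of ratio $\rho$ has size $\Omega(n^{w+2})$.*

**Proof.** Let $D=\lfloor\sqrt{p/(2w)}\rfloor$ and $Q=24w\log D$. By taking $\varepsilon_0$ small, we may assume that $D$ is large.

Choose a random bipartite graph with $Dw$ nodes on each side and edge probability $1/w$. By Chebyshev's inequality, it has between $D^2w/2$ and $2D^2w\le p$ edges with probability greater than $1/2$. A set of $4w$ nodes spans at most $4w$ edges in expectation. By Chernoff's bound, it spans at least $Q$ edges with probability at most $2^{-Q}=D^{-24w}$. There are at most $D^{8w}$ such sets. Hence there is a graph $Y$ with the stated number of edges in which any $4w$ nodes span fewer than $Q$ edges.

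Form $\Lambda$ by replacing each node $v$ of $Y$ with an arc $v^-\to v^+$ of unit cost. For each edge $uv$ with $u$ on the left side, add an arc $u^+\to v^-$ of cost zero and the pair $(u^-,v^+)$. Repeat a pair if necessary to obtain $p$ pairs. Then $\Lambda$ is acyclic and $c^0(\Lambda)=2Dw$.

Consider an unfolding of treewidth at most $w$. Choose one connecting path for each edge of $Y$. Each path has three arcs, and we let $Y'$ be the graph formed by the middle arcs. Distinct nodes of $Y'$ are incident with distinct unit arcs, so the unfolding costs at least $|V(Y')|$. The edges of $Y'$ map bijectively to those of $Y$. Therefore any set of at most $4w$ nodes of $Y'$ spans fewer than $Q$ edges.

A graph of treewidth at most $w$ with more than $4w$ nodes has a set of between $w$ and $2w$ nodes with at most $w+1$ outside neighbours. To find one, take a nice tree decomposition and a lowest bag at or below which at least $w$ nodes have been forgotten. These forgotten nodes form the required set.

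Deleting such a set from $Y'$ removes fewer than $Q$ edges. Repeating this until at most $4w$ nodes remain gives
$$D^2w/2\le|E(Y')|\le Q\big(|V(Y')|/w+1\big).$$
Thus $\mathrm{OPT}_w=\Omega(D^2w/\log D)$, and $\mathrm{OPT}_w/c^0(\Lambda)=\Omega(D/\log D)$, with absolute constants. Lemma 8 completes the proof. □

For a fixed $\rho$ and large $p$, we may take $w$ to be a sufficiently small constant fraction of $p$. The required size is then $n^{\Omega(p)}$.

## 5. Remarks

1. By Lemma 1, Theorems 6, 9 and 10 also bound the number of rules of a $(\min,+)$ dynamic program. In particular, they apply to every reduction to a shortest path problem in a fixed auxiliary network whose arc lengths are nonnegative linear forms in $c$. They do not bound the running time of arbitrary algorithms, which may choose their subproblems after inspecting the costs.
2. Theorem 6 remains true when $s_1=t_2$ and $s_2=t_1$, since these identifications do not change the feasible sets of our network. It therefore also applies to the strongly connected Steiner subgraph problem with two terminals.
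3. We have not optimized the power of the logarithm in Theorem 6. Whether size $\Omega(n^2)$ is necessary when $m=O(n)$ remains open.
4. We do not claim that the ratio $7/6$ in Theorem 9, or the trade-off in Theorem 10, is best possible.
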